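# The Generalized Linear Complementarity Problem: Order Types of Finite Solution Sets for Z-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible generalized linear complementarity problem with a vertical block Z-matrix has a least solution. We determine which nonempty finite partially ordered sets occur as the whole solution set. Call a problem regular if its matrix is $R_0$ and its solutions are nondegenerate. This holds for almost all data with any fixed pattern of off-diagonal zeros. A finite poset with more than one element is the solution set of a regular problem if and only if it is a meet-semilattice with distributive principal ideals and carries a multiplicative sign function with sum zero. Recognizing these posets is NP-complete. Without regularity, square Z-matrices give exactly the finite meet-semilattices with distributive principal ideals, and vertical block Z-matrices give all finite meet-semilattices.

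**Key words:** Complementarity problems, Z-matrices, distributive lattices, degree theory

## 1. Introduction

A feasible linear complementarity problem (LCP) with a Z-matrix has a least feasible point, and this point is a solution [19]. Ebiefung and Kostreva [9] proved the same for the generalized linear complementarity problem (GLCP) of Cottle and Dantzig [7]. Such a problem may have many other solutions. The least element theorem says that the solution set, ordered componentwise, has a bottom. Here we ask what can lie above it: *which finite partially ordered sets (posets) are solution sets?*

A *vertical block matrix* $N$ of type $(m_1,\dots,m_n)$ is obtained by stacking blocks $N^1,\dots,N^n$, where $N^j$ is $m_j\times n$. We call the entries $N^j_{ik}$ with $k\ne j$ *off-diagonal*, and $N$ is a *vertical block Z-matrix* if they are all nonpositive. For a vector $q$ with conforming blocks $q^j$, the GLCP$(q,N)$ asks for $z\in R^n$ with

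$$z\ge 0,\qquad Nz+q\ge 0,\qquad z_j\prod_{i=1}^{m_j}(N^jz+q^j)_i=0\quad (j=1,\dots,n).$$

The LCP is the square case $m_1=\dots=m_n=1$.

Our main result concerns *regular* problems, those with an $R_0$-matrix and only nondegenerate solutions. A finite poset $L$ with more than one element is the solution set of a regular problem with a vertical block Z-matrix exactly when two conditions hold. First, $L$ is a meet-semilattice in which the elements below any given element form a distributive lattice. Second, its join-irreducible elements $e$ can be given signs $\sigma(e)=\pm1$ such that

$$\sum_{x\in L}\ \prod_{e\le x}\sigma(e)=0. \tag{1}$$

Condition (1) is stronger than the requirement that $|L|$ be even. For example, the subsets of size at most two of a $k$-element set, $k\ge1$, satisfy it exactly when $k-1$ is a perfect square. Deciding it in general is NP-complete. We also classify the finite solution sets when regularity is dropped. In that setting square matrices and vertical block matrices give different answers.

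Earlier work describes other features of the solution set. Its convexity is studied in [8, 9], and Miao [16] characterizes a class of Z-matrices that give at most two solutions. Lattice methods for complementarity problems are developed in [6, 17]. The semilattice property is a variant of Tarski's theorem [20], and the vanishing of the sum of the indices is a standard type of degree argument [14, 18, 21]. We claim neither as new.

The closest structure theorem known to us is due to Akian, Gaubert and Lemmens [1]. They show that the tangentially stable fixed points of a convex order-preserving map form a set isomorphic to a convex inf-semilattice. Our solutions are the fixed points of such a map, but in a regular problem only the least one is tangentially stable. The results below concern all the others. The corresponding realization question for stable matchings was answered by Blair [5] and by En and Faenza [11]. To our knowledge it has not been considered for Z-matrices.

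Section 2 fixes the terminology. Section 3 derives the restrictions on the order and on the indices. Section 4 shows that there are no further restrictions on finite solution sets, and Section 5 concludes.

## 2. Definitions and Notation

Throughout, $N$ is a vertical block Z-matrix, and $\mathbf 1$ is a vector of ones. For vectors, $y<z$ means strict inequality in every component.

DEFINITION 1. The *constraints of label $j$* are the $m_j+1$ affine functions $z_j$ and $(N^jz+q^j)_i$. Let $F_j(z)$ be their minimum. The feasible region and the solution set are

$$T=T(q,N)=\{z:F(z)\ge0\},\qquad S=S(q,N)=\{z:F(z)=0\}.$$

We order $S$ componentwise. A constraint is *active* at $z$ if it vanishes there. The Z-property says that a constraint of label $j$ is nonincreasing in every variable other than $z_j$.

DEFINITION 2. A solution $x$ is *simple* if exactly one constraint of label $j$ is active whenever $x_j>0$. Its *active matrix* $B(x)$ has as row $j$ the gradient of that constraint if $x_j>0$, and the $j$th unit vector if $x_j=0$. Thus $B(x)$ is a square Z-matrix. When $N$ is square, every solution is simple.

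A solution $x$ is *nondegenerate* if exactly one constraint of each label is active and $B(x)$ is nonsingular. Its *index* is $\operatorname{ind}x=\operatorname{sgn}\det B(x)$. Near such a solution, $F(z)=B(x)(z-x)$.

DEFINITION 3. $N$ is an *$R_0$-matrix* if $S(0,N)=\{0\}$. This holds whenever some $T(q,N)$ is nonempty and bounded, because the points of $S(0,N)$ are recession directions. The GLCP$(q,N)$ is *regular* if $N$ is an $R_0$-matrix and every solution is nondegenerate.

DEFINITION 4. The digraph of a square Z-matrix $B$ has an arc $j\to k$ if $j\ne k$ and $B_{jk}\ne0$. Its strongly connected components are the *classes* of $B$. A set of indices is *closed* if no arc leaves it. The smallest closed set containing a class $C$ is denoted $\overline C$.

By the Perron–Frobenius theorem [3], $B_{CC}$ has a smallest real eigenvalue $\lambda(C)$, with positive left and right eigenvectors $\pi$ and $\rho$. We call $C$ *marked* if $\lambda(C)\le0$. The marked classes of a simple solution $x$ are those of $B(x)$.

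Note that $\det B=\prod_C\det B_{CC}$, and that unmarked classes contribute positive factors. If $x_j=0$, then $\{j\}$ is an unmarked class of $B(x)$. Hence $x$ is positive on its marked classes.

DEFINITION 5. A *semilattice* is a nonempty poset $L$ in which any two elements have a greatest lower bound. It is *locally distributive* if $\{y:y\le x\}$ is a distributive lattice for each $x\in L$.

Let $L$ be a finite semilattice. An element is *join-irreducible* if it is neither the least element nor the join of two smaller elements. Let $E$ be the set of these elements, and put $J(x)=\{e\in E:e\le x\}$. For $\sigma:E\to\{1,-1\}$ define

$$\chi_\sigma(x)=\prod_{e\in J(x)}\sigma(e).$$

We call $L$ *balanced* if $\sum_{x\in L}\chi_\sigma(x)=0$ for some $\sigma$.

We use Birkhoff's theorem [4] in the following form. If $L$ is finite and locally distributive, then $x\le y$ if and only if $J(x)\subseteq J(y)$, and every down-set of $E$ contained in some $J(y)$ is itself of the form $J(x)$.

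## 3. Order Properties

We begin with a relative form of the least element theorem of [9, 19].

LEMMA 1.

*(i) Let $y\le z$ be points of $T$ with $y_j=z_j$. A constraint of label $j$ that is active at $y$ is active at $z$, and it involves only variables on which $y$ and $z$ agree.*

*(ii) Let $a\ge0$. If $\{z\in T:z\ge a\}$ is nonempty, it has a least element $[a]$, and $F_j([a])=0$ whenever $[a]_j>a_j$ or $a_j=0$.*

*(iii) If $T\neq\emptyset$, then $S$ is a semilattice with least element $\tilde z=[0]$. Solutions $u,v$ with a common upper bound in $S$ have the join $u\vee v=[\max(u,v)]$.*

*Proof.* (i) Let $\ell$ be the constraint and $\ell_k$ its coefficients. Then

$$0\le \ell(z)=\ell(z)-\ell(y)=\sum_{k\ne j}\ell_k(z_k-y_k).$$

Every term of the sum is nonpositive, so every term is zero.

(ii) If $z=\min(z',z'')$ and $z_j=z'_j$, then $F_j(z)\ge F_j(z')$. Hence the given polyhedron is closed under componentwise minima, and a minimizer of $\sum_j z_j$ over it is its least element. If $[a]_j>a_j$ and $F_j([a])>0$, the $j$th coordinate could be lowered. If $[a]_j=0$, the constraint $z_j$ is active.

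(iii) Let $Y\subseteq S$ be bounded above by a point of $T$, and let $a$ be the componentwise supremum of $Y\cup\{0\}$. If $[a]_j=a_j>0$, then some $y$ in the closure of $Y$ has $y_j=a_j$. This $y$ is a solution below $[a]$, so $F_j([a])=0$ by (i). Together with (ii), this shows that $[a]\in S$. Thus $[a]$ is the least upper bound of $Y$ in $S$. Taking for $Y$ the common lower bounds of two solutions gives their meet. □

The next lemma compares the active matrices of two ordered solutions. The Perron vector argument in part (ii) is the one used for stable fixed points in [1, Proposition 4.4 and Lemma 5.1].

LEMMA 2. *Let $y\le z$ be simple solutions, and let $A=\{j:y_j=z_j\}$.*

*(i) $B(y)$ and $B(z)$ have the same rows on $A$, and $A$ is closed for both.*

*(ii) Each marked class $C$ of $y$ is a marked class of $z$, with the same closure $\overline C$ and the same rows on $\overline C$. If $\lambda(C)<0$, then $\overline C\subseteq A$.*

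*(iii) If $y\ne z$, then some marked class of $z$ is disjoint from $A$.*

*(iv) Let $C$ be a marked class of $z$, and extend its eigenvector $\rho$ by zeros. Then $z-\varepsilon\rho\in T$ for all small $\varepsilon>0$.*

*Proof.* Part (i) follows from Lemma 1(i) and simplicity. Put $d=z-y\ge0$.

(ii) Let $B=B(y)$. The entries of $Bd$ are values of constraints at $z$, so $Bd\ge0$. Therefore

$$0\le\pi^T(Bd)_C=\lambda(C)\,\pi^Td_C+\sum_{j\in C,\ k\notin C}\pi_jB_{jk}d_k .$$

All terms on the right are nonpositive. It follows that $(Bd)_C=0$, that $\lambda(C)d_C=0$, and that every arc leaving $C$ ends in $A$.

The first of these facts says that the constraints with labels in $C$ that are active at $y$ are also active at $z$. Since $z_C\ge y_C>0$ and $z$ is simple, $B(z)$ and $B$ have the same rows on $C$. Hence they have the same rows on the closed set $A\cup C$, which proves the first assertion. If $\lambda(C)<0$, then $d_C=0$, so $C\subseteq A$ and $\overline C\subseteq A$.

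(iii) Let $B=B(z)$. Then $Bd\le0$, because $y$ is feasible. The complement of $A$ is a nonempty union of classes of $B$. Among these choose a class $C$ with no arc to another class outside $A$. Then $B_{CC}d_C=(Bd)_C\le0$ and $d_C>0$. Multiplication by $\pi^T$ gives $\lambda(C)\le0$.

(iv) Constraints with labels outside $C$ do not decrease. For $j\in C$, the only active constraint of label $j$ takes the value $-\varepsilon\lambda(C)\rho_j\ge0$. The inactive constraints stay positive for small $\varepsilon$. □

Our first theorem does not require $S$ to be finite.

THEOREM 1. *If the GLCP$(q,N)$ is feasible and all its solutions are simple, then $S$ is a locally distributive semilattice. In particular, this holds for every feasible LCP with a square Z-matrix.*

*Proof.* For a solution $z$ and a marked class $C$ of $z$, put $z^C=[a]$, where $a=z$ on $\overline C$ and $a=0$ elsewhere. Then $z^C\le z$, with equality on $\overline C$. For $j\in\overline C$, the constraint giving row $j$ of $B(z)$ involves only variables in $\overline C$, so it is active at $z^C$. Lemma 1(ii) handles the other labels. Thus $z^C\in S$.

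The join of all the $z^C$ is a solution below $z$ that agrees with $z$ on every marked class of $z$. By Lemma 2(iii),

$$z=\bigvee\{z^C: C\text{ a marked class of }z\}, \tag{2}$$

where the empty join is $\tilde z$.

We claim that, for solutions $u,v$ whose join exists,

$$z^C\le u\vee v\quad\Longrightarrow\quad z^C\le u\ \text{ or }\ z^C\le v. \tag{3}$$

Let $y=u\vee v$. By Lemma 2(i), $C$ is a marked class of $z^C$. By Lemma 2(ii), it is then a marked class of $y$. The closure $\overline C$ is the same in each case.

If both $u_C<y_C$ and $v_C<y_C$, then Lemma 2(iv) gives a feasible point $y-\varepsilon\rho\ge\max(u,v)$. This contradicts $y=[\max(u,v)]$. Hence one of them, say $u$, agrees with $y$ at an index of $C$. By Lemma 2(i) it agrees with $y$ on all of $\overline C$. So $u\ge z$ on $\overline C$, and $u\ge z^C$ by the definition of $z^C$. This proves (3).

Now let $u,v,w$ be solutions below a solution $x$, and put $z=w\wedge(u\vee v)$. By (3), each $z^C$ is below $w\wedge u$ or below $w\wedge v$. By (2), $z\le(w\wedge u)\vee(w\wedge v)$. The reverse inequality holds in every lattice. □

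For nondegenerate solutions, the lattice below $x$ can be read from the single matrix $B(x)$. This ties the index to the order.

THEOREM 2. *Suppose that the GLCP$(q,N)$ is feasible and all its solutions are nondegenerate. Then $S$ is finite, and the following hold.*

*(a) For each $x\in S$, the map $C\mapsto x^C$ is a bijection from the marked classes of $x$ onto $J(x)$. Moreover, $x^{D}\le x^C$ if and only if $D\subseteq\overline C$.*

*(b) There is a sign function $\sigma$ on the join-irreducible solutions such that $\operatorname{ind}x=\chi_\sigma(x)$ for all $x\in S$.*

*Proof.* Every solution is a vertex of $T$, so $S$ is finite. The active matrices are nonsingular, so $\lambda(C)<0$ for every marked class.

(a) By Lemma 2(iv), the least feasible point $\tilde z$ has no marked class. Since $C$ is a marked class of $x^C$, we have $x^C\ne\tilde z$. By (3), $x^C$ is join-irreducible.

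Conversely, let $e\in J(x)$. By (2), $e=e^C$ for a marked class $C$ of $e$. By Lemma 2(ii), $C$ is a marked class of $x$ with the same closure, and $x=e$ on $\overline C$. Thus $x^C=e^C=e$.

If $D\subseteq\overline C$, then $\overline D\subseteq\overline C$, so $x^D\le x^C$. Suppose that $x^D\le x^C$ but $D\not\subseteq\overline C$. Then $D\cap\overline C=\emptyset$. Also $x^C=x$ on $D$, so $D$ is a marked class of $x^C$ by Lemma 2(i). By Lemma 2(iv), we can lower $x^C$ on $D$ and remain feasible. This leaves the coordinates in $\overline C$ unchanged and contradicts the definition of $x^C$.

The order statement follows. It implies injectivity, because two distinct classes cannot each lie in the closure of the other.

(b) For a join-irreducible solution $e$, let $C$ be its unique marked class with $e^C=e$, and set

$$\sigma(e)=\operatorname{sgn}\det B(e)_{CC}.$$

We have just seen that for every $x\ge e$ the class of $x$ corresponding to $e$ is this same $C$. By Lemma 2(ii), $B(x)_{CC}=B(e)_{CC}$. Since unmarked classes have positive determinant, (a) gives $\operatorname{sgn}\det B(x)=\prod_{e\in J(x)}\sigma(e)$. □

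In particular, $\operatorname{ind}(u\vee v)\operatorname{ind}(u\wedge v)=\operatorname{ind}u\,\operatorname{ind}v$ whenever the join exists. We now combine Theorem 2 with the Brouwer degree of $F$, as used for the GLCP by Gowda and Sznajder [14].

THEOREM 3. *If the GLCP$(q,N)$ is regular and has more than one solution, then the indices of its solutions sum to zero. Consequently $S$ is balanced.*

*Proof.* Suppose first that $T(-\mathbf 1,N)\ne\emptyset$. Perturbing a point of this set gives $p>0$ with $Np>0$. For any solution $x$ and any class $C$ of $B=B(x)$,

$$B_{CC}p_C\ge(Bp)_C>0,$$

so $\lambda(C)>0$. By (2), $x=\tilde z$, contrary to the hypothesis. Hence $S(-\mathbf 1,N)=\emptyset$.

Write $F(z;q)$ to show the dependence on $q$. The map $F(\cdot\,;0)$ is continuous and positively homogeneous, and it vanishes only at $0$. So there is $c>0$ such that, for all $z$ and $q'$,

$$\|F(z;q')\|_\infty\ge c\|z\|_\infty-\|q'\|_\infty . \tag{4}$$

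The zeros therefore stay inside a fixed ball as $q'$ moves along the segment from $q$ to $-\mathbf 1$. By homotopy invariance, $F(\cdot\,;q)$ has degree zero on this ball. That degree is $\sum_{x\in S}\operatorname{ind}x$. Now apply Theorem 2(b). □

The next theorem explains the role of regular problems. Fix a type and a set of off-diagonal positions. Let $\mathcal D$ be the set of pairs $(q,N)$ in which the off-diagonal entries of $N$ are negative in these positions and zero in the others. We regard $\mathcal D$ as an open subset of the space of its free entries.

THEOREM 4. *The regular problems form an open subset of $\mathcal D$ whose complement has measure zero. On this subset the isomorphism type of the poset $S(q,N)$ is locally constant.*

*Proof.* A *selection* is a choice of one constraint of each label. The determinant of its gradients is a nonzero polynomial on $\mathcal D$, because the diagonal entries of $N$ are free. Outside a null set all these determinants are nonzero. Then $N$ is an $R_0$-matrix, and each selection has a unique common zero.

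The value at this zero of an unselected constraint $(N^jz+q^j)_i$ is $q^j_i$ plus a function of the other data. Outside a further null set all these values are nonzero. Given a solution $x$, select active constraints, taking $z_j$ whenever $x_j=0$. No unselected constraint is then active, so $x$ is nondegenerate.

Now fix a regular problem. Estimate (4), with a smaller $c$, holds for all nearby matrices. Hence the solutions of nearby problems lie near those of the given one. In a small ball about a solution $x$, the inactive constraints stay positive and the active ones form a nonsingular linear system. So each nearby problem has exactly one solution $x'$ near $x$, and it is nondegenerate.

Strict inequalities between coordinates persist, so $y\not\le x$ implies $y'\not\le x'$. Suppose $y\le x$, and let $A$ be the set on which they agree. By Lemma 1(i), the active constraints with labels in $A$ are the same at $y$ and $x$ and involve only variables in $A$. Their matrix $B(x)_{AA}$ is nonsingular. Since the off-diagonal zeros are fixed, $y'_A$ and $x'_A$ solve the same nonsingular system and are equal. Outside $A$ we have $y'_j<x'_j$. Thus $y'\le x'$. □

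REMARKS: By Theorem 4, the solution posets of regular problems are exactly those that occur on a set of positive measure in some $\mathcal D$.

The zero pattern matters. If no off-diagonal entry vanishes, a simple solution has at most one marked class, namely its support. In a regular problem of this kind, Theorem 2 shows that the solutions other than $\tilde z$ are pairwise incomparable.

## 4. Characterizations

We first realize a given semilattice, with given signs, as part of a solution set. The unwanted solutions are cut off by side conditions.

LEMMA 3. *Let $L$ be a finite locally distributive semilattice with $|L|>1$, and let $\sigma:E\to\{1,-1\}$. For some $n\le2|E|$ there are affine functions $w_1,\dots,w_n$ and $s_1,\dots,s_p$ on $R^n$, with positive constant terms and nonpositive coefficients, such that:*

*(i) $P=\{z\ge0:w(z)\ge0,\ s(z)\ge0\}$ is a polytope with nonempty interior;*

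*(ii) $X=\{z\in P:z_jw_j(z)=0\text{ for all }j\}$ is order-isomorphic to $L$;*

*(iii) the point of $X$ corresponding to $x\in L$ is a nondegenerate solution, of index $\chi_\sigma(x)$, of the LCP defined by $w$, and every $s_k$ is at least $2$ there.*

*Proof.* Take disjoint index sets $V_e$, $e\in E$, with $|V_e|=1$ if $\sigma(e)=-1$ and $|V_e|=2$ if $\sigma(e)=1$. For $I\subseteq E$ write $V_I=\bigcup_{e\in I}V_e$, and identify $V_E$ with $\{1,\dots,n\}$. For $j\in V_e$ put

$$w_j(z)=(|V_e|+1)\,c_e(z)-z_j-\sum_{k\in V_e}z_k,\qquad c_e(z)=1+\sum_{f\in E,\ f<e}\ \sum_{k\in V_f}(1-z_k).$$

The functions $s_k$ are of two kinds:

$$10-8z_j\quad(1\le j\le n),\qquad\qquad 4\sum_{j\in V_I}(1-z_j)-2,$$

where $I$ runs over the down-sets of $E$ that are not of the form $J(x)$. Each such $I$ is nonempty, so all constant terms are positive. Thus $P$ contains all small positive vectors. Also $P\subseteq[0,5/4]^n$, which proves (i).

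Let $z\in X$. We show by induction along $E$ that $z$ is identically $0$ or identically $1$ on each $V_e$. If this holds for all $f<e$, then $c=c_e(z)$ is a positive integer. When $|V_e|=1$, complementarity gives $z_j\in\{0,c\}$. When $|V_e|=2$, it gives one of

$$(0,0),\qquad(3c/2,0),\qquad(0,3c/2),\qquad(c,c).$$

The bound $5/4$ leaves two possibilities: $z=0$ on $V_e$, or $z=1$ on $V_e$ and $c=1$. In the second case $z=1$ on every $V_f$ with $f<e$. So $z$ is the indicator vector of $V_I$ for a down-set $I$. The side conditions of the second kind force $I=J(x)$ for some $x$.

Conversely, let $z$ be the indicator vector of $V_{J(x)}$. Then $w_j(z)=0$ for $j\in V_{J(x)}$, and $w_j(z)>0$ for all other $j$. By Birkhoff's theorem no excluded down-set is contained in $J(x)$, so every $s_k(z)\ge2$. This proves (ii).

The active matrix at $z$ is block triangular. For $e\in J(x)$ its diagonal block on $V_e$ is

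$$(-2)\qquad\text{or}\qquad\begin{pmatrix}-2&-1\\-1&-2\end{pmatrix},$$

whose determinant has sign $\sigma(e)$. The remaining diagonal blocks are $(1)$. This proves (iii). □

The side conditions must now be made part of a regular complementarity problem without creating new solutions. We use the following form of Hopf's theorem [15, Chapter 5], which is elementary when $n=1$.

*Let $P\subset R^n$ be a polytope with nonempty interior, and let $G:P\to R^n$ be continuous and nonzero on $\partial P$. If $\deg(G,\operatorname{int}P,0)=0$, then the restriction of $G$ to $\partial P$ extends to a continuous map $P\to R^n\setminus\{0\}$.*

Govindan, Laraki and Pahl [13] use this theorem, followed by a discretization, to prescribe equilibria and their indices in games. Our discretization uses the paraboloid lifting of Voronoi diagrams [10]. It also uses Balthasar's encoding of facet labels by unit vectors (see [21, Proposition 1]).

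THEOREM 5. *For a finite poset $L$ with more than one element, the following are equivalent.*

*(a) $L\cong S(q,N)$ for a regular problem with a vertical block Z-matrix $N$.*

*(b) $L$ is a balanced, locally distributive semilattice.*

*(c) $L\cong S(q,M)$ for a regular LCP with a square matrix $M\le0$, a vector $q>0$, and a bounded feasible region.*

*In (c), any function $\chi_\sigma$ with sum zero can be prescribed as the index.*

*Proof.* (c)→(a) is immediate, and (a)→(b) follows from Theorems 1 and 3.

(b)→(c): Choose $\sigma$ with $\sum_x\chi_\sigma(x)=0$, and take $w,s,P,X$ from Lemma 3.

*Step 1: a map of degree zero.* Put

$$F_j=\min(z_j,w_j)\quad(1\le j\le n),\qquad F_0=\min(1,s_1,\dots,s_p).$$

These $n+1$ functions are nonnegative on $P$. Since some point satisfies all the inequalities defining $P$ strictly, a point of $P$ lies in $\partial P$ exactly when one of these functions vanishes there. They have no common zero in $P$, because $F_0=1$ on $X$.

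For $0<\tau\le1$ let

$$G^\tau=(F_1-\tau F_0,\dots,F_n-\tau F_0).$$

At a zero of $G^\tau$ on $\partial P$, all of $F_0,\dots,F_n$ would vanish. So there is no such zero, and the degree of $G^\tau$ on $\operatorname{int}P$ is independent of $\tau$.

As $\tau\to0$, the zeros of $G^\tau$ in $P$ can accumulate only at points of $X$. Near $x\in X$ we have $F_0=1$ and $G^\tau(z)=B(x)(z-x)-\tau\mathbf 1$. For small $\tau$ the zeros are therefore exactly the points

$$x+\tau B(x)^{-1}\mathbf 1\qquad(x\in X).$$

They lie in $\operatorname{int}P$, since $F_0=1$ and $F_1=\dots=F_n=\tau$ there. Hence the degree is $\sum_{x\in X}\operatorname{ind}x=0$. By Hopf's theorem there is a continuous map $g:P\to R^n\setminus\{0\}$ that equals $G^1$ on $\partial P$.

*Step 2: a finite labeled set.* Put $g_0=0$ and

$$K_j=\{z\in P:\ g_j(z)=\min_{0\le k\le n}g_k(z)\}\qquad(0\le j\le n).$$

These closed sets cover $P$. They have no common point, because $g$ never vanishes. On $\partial P$ we have $g_k=F_k-F_0$ for $0\le k\le n$. Therefore

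$$z\in P,\quad F_j(z)=0\quad\Longrightarrow\quad z\in K_j. \tag{5}$$

By compactness there is $\eta>0$ such that no point of $P$ is within distance $\eta$ of all the sets $K_0,\dots,K_n$. Choose $a^1,\dots,a^r\in P$ so that every point of $P$ is within distance $\eta$ of one of them. Give $a^i$ a label $\kappa(i)$ with $a^i\in K_{\kappa(i)}$.

Using the Euclidean norm, fix $H>\max_P\|z\|^2$ and define

$$h_i(z)=H+\|a^i\|^2-2(a^i)^Tz=H-\|z\|^2+\|z-a^i\|^2 .$$

Each $h_i$ is affine and positive on $P$. Its coefficients are nonpositive because $a^i\ge0$. For fixed $z$, the smallest value $h_i(z)$ belongs to a nearest point $a^i$. Thus

$$z\in P,\quad h_i(z)=\min_l h_l(z)\quad\Longrightarrow\quad \operatorname{dist}(z,K_{\kappa(i)})\le\eta. \tag{6}$$

*Step 3: the complementarity problem.* Fix $H'>\max_i\max_Ph_i$. Consider the following LCP in the variables $(z,t,y,u)\in R^n\times R\times R^r\times R^p$, where $\alpha\perp\beta$ means $\alpha,\beta\ge0$ and $\alpha\beta=0$:

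$$\begin{aligned}
z_j&\ \perp\ w_j(z)-\sum_{\kappa(i)=j}y_i &&(1\le j\le n),\\
t&\ \perp\ H'-t-\sum_{\kappa(i)=0}y_i-\sum_{k=1}^pu_k,\\
y_i&\ \perp\ h_i(z)-t &&(1\le i\le r),\\
u_k&\ \perp\ s_k(z)&&(1\le k\le p).
\end{aligned}\tag{7}$$

Its matrix is nonpositive and its constant vector is positive. Feasibility implies $z\in P$ and $t\le\min_ih_i(z)<H'$. The first two lines then bound $y$ and $u$. So the feasible region is bounded. It contains $0$, and hence the matrix is $R_0$.

Let $(z,t,y,u)$ be a solution, and suppose that $t=\min_ih_i(z)$. We claim that for each $j\in\{0,\dots,n\}$, either $F_j(z)=0$, or $y_i>0$ for some $i$ with $\kappa(i)=j$.

For $j\ge1$ this follows from the first line of (7). For $j=0$ we have $t>0$, so the second line gives

$$\sum_{\kappa(i)=0}y_i+\sum_ku_k=H'-t>0.$$

If some $u_k>0$, then $s_k(z)=0$ and $F_0(z)=0$. Otherwise some $y_i$ with $\kappa(i)=0$ is positive. This proves the claim.

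Whenever $y_i>0$, we have $h_i(z)=t=\min_lh_l(z)$. By (5) and (6), $z$ is then within distance $\eta$ of every $K_j$, contrary to the choice of $\eta$.

Thus $t<\min_ih_i(z)$. The third line of (7) gives $y=0$, and the first then gives $z\in X$. All $s_k(z)$ are now positive, so $u=0$. Finally $H'-t>0$ gives $t=0$.

Conversely, $(x,0,0,0)$ solves (7) for every $x\in X$. At this point the functions paired with $t$, $y$ and $u$ are positive. The active matrix is block triangular, with diagonal blocks $B(x)$ and an identity matrix. So the solution is nondegenerate and has the same index as $x$. Hence (7) is regular, its solution set is isomorphic to $L$, and its index function is $\chi_\sigma$. □

REMARKS: An even number of elements does not guarantee balance. Glue three four-element Boolean lattices together at their least elements. The result is a locally distributive semilattice with ten elements. Each copy, with atoms $a$ and $b$, adds

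$$\sigma(a)+\sigma(b)+\sigma(a)\sigma(b)\in\{3,-1\}$$

to the contribution $1$ of the least element. The sum in (1) is always $2$ modulo $4$. So no regular problem with a vertical block Z-matrix, of any size, has this solution poset.

More generally, for a simple graph $\Gamma$ let $L(\Gamma)$ consist of the empty set, the vertices and the edges, ordered by inclusion. It is a locally distributive semilattice whose join-irreducible elements are the vertices. The sum in (1) is

$$1+\sum_{v}\sigma(v)+\sum_{uv\text{ an edge}}\sigma(u)\sigma(v). \tag{8}$$

For the complete graph on $r\ge1$ vertices, (8) equals

$$\tfrac12\big(\theta^2-(r-1)\big),\qquad \theta=1+\sum_v\sigma(v). \tag{9}$$

Here $\theta$ takes all integer values with $|\theta-1|\le r$ and $\theta\equiv r-1\pmod 2$. So this poset is the solution set of a regular problem if and only if $r-1$ is a perfect square.

The gaps between the values of (9) also yield a hardness result. The identity for cubic graphs in the proof goes back to Barahona's work on spin glasses [2].

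THEOREM 6. *Given a finite poset by its order relation, it is NP-complete to decide whether it is isomorphic to the solution set of a regular GLCP with a vertical block Z-matrix. The same holds for square Z-matrices.*

*Proof.* Local distributivity can be checked in polynomial time, and $\sigma$ is a certificate of balance. By Theorem 5 the problem is in NP.

It is NP-complete to decide whether a cubic graph $\Gamma$ on $\nu$ vertices has an independent set of size $k$, where $1\le k\le\nu$ [12, problem GT20]. Note that $\nu$ is even and at least $4$. Let $\Gamma'$ be the disjoint union of $\Gamma$ and a complete graph on

$$r=36\nu^2+\nu-8k+1$$

vertices. The poset $L(\Gamma')$ has polynomial size.

Given $\sigma$, let $U$ be the set of vertices of $\Gamma$ with sign $1$, and let $e(U)$ be the number of edges inside $U$. The vertices and edges of $\Gamma$ contribute

$$(2|U|-\nu)+\Big(4e(U)-6|U|+\frac{3\nu}{2}\Big)=\frac\nu2-4\big(|U|-e(U)\big)$$

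to (8). By (9), the whole sum for $\Gamma'$ is

$$\tfrac12(\theta^2-36\nu^2)+4\big(k-|U|+e(U)\big).$$

The integer $\theta$ is even, it is chosen independently of $U$, and it can equal $6\nu$. The first term is either zero or at least $12\nu-2$ in absolute value. The second is at most $10\nu<12\nu-2$ in absolute value. So $L(\Gamma')$ is balanced exactly when $|U|-e(U)=k$ for some $U$.

An independent set of size $k$ satisfies this equation. Conversely, deleting one end of each edge inside such a set $U$ leaves an independent set of size at least $k$. The assertion now follows from Theorem 5. □

Both parts of the definition of regularity are needed for balance. If either is dropped, every finite locally distributive semilattice occurs.

THEOREM 7. *For a nonempty finite poset $L$, the following are equivalent.*

*(a) $L$ is a locally distributive semilattice.*

*(b) $L\cong S(q,M)$ for a square Z-matrix $M$ and some $q$.*

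*(c) $L\cong S(q,M)$ for a square Z-matrix $M$ and some $q$ with $T(q,M)$ bounded.*

*(d) $L\cong S(q,N)$ for a problem with a vertical block Z-matrix $N$ and only nondegenerate solutions.*

*Proof.* Each of (b), (c) and (d) implies (a) by Theorem 1.

Assume (a). If $|L|=1$, use the problems $z\perp z+1$ and $z\perp-z$. Otherwise apply Lemma 3 with any $\sigma$, and consider the LCP

$$z_j\perp w_j(z)\quad(1\le j\le n),\qquad u_k\perp s_k(z)\quad(1\le k\le p).$$

A solution has $z\in X$, and then $u=0$. So the solution set is $X\times\{0\}$, and all its points are nondegenerate. This gives (b) and (d).

Now add the pair $t\perp-t-\sum_ku_k$. The feasible region becomes $P\times\{0\}\times\{0\}$, and the solution poset is unchanged. This gives (c). □

For vertical block matrices without the simplicity assumption, distributivity is lost as well. Here a property of square Z-matrices fails to extend to the GLCP. The construction encodes joins by inequalities, in the spirit of the join constraints of [11].

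THEOREM 8. *A nonempty finite poset $L$ is isomorphic to $S(q,N)$ for some vertical block Z-matrix $N$ and some $q$ if and only if $L$ is a semilattice. The feasible region can be taken to be bounded.*

*Proof.* Necessity is Lemma 1(iii). For sufficiency, let $\bot$ be the least element of $L$, and adjoin a new greatest element $\top$ to obtain a lattice. Take one variable $z_c$ for each element $c$ of this lattice, and write $d_c=1-z_c$. Block $c$ contains the constraints

$$d_c\qquad\text{and}\qquad 2d_a+2d_b-d_c\quad\text{for all }a,b\text{ with }c\le a\vee b.$$

Add $z_\bot-1$ to block $\bot$, and add $-z_\top$ to block $\top$. All off-diagonal coefficients are nonpositive. Feasible points lie in the unit cube and have $z_\bot=1$ and $z_\top=0$.

Suppose that a solution has a coordinate strictly between $0$ and $1$. Choose such a $c$ with $d_c$ as small as possible. An active constraint of label $c$ must read $d_c=2d_a+2d_b$. Then $d_a$ or $d_b$ lies in $(0,d_c/2]$, a contradiction. So every solution is a 0–1 vector. Conversely, every feasible 0–1 vector is a solution, since $z_c$ or $d_c$ is active for each $c$.

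A 0–1 vector with support $I$ is feasible exactly when $\bot\in I$, $\top\notin I$, and

$$a,b\in I,\quad c\le a\vee b\quad\Longrightarrow\quad c\in I.$$

These sets $I$ are the ideals $\{c:c\le x\}$ with $x\in L$. Hence $S\cong L$. □

## 5. Conclusions

The order types of nonempty finite solution sets have been determined in three settings. Vertical block Z-matrices give all semilattices. Square Z-matrices give the locally distributive ones. Regular problems, whether square or not, give the one-point poset and the balanced locally distributive semilattices. The first two classes can be recognized in polynomial time. The third, which is the class that occurs for generic data with a fixed zero pattern, is NP-complete to recognize.

Two questions remain open. Theorem 1 applies to infinite solution sets, but we have not classified them. Also, the proof of Theorem 5 uses a continuous extension and gives no polynomial bound on the size of the LCP. It would be of interest to know whether every balanced locally distributive semilattice $L$ has a regular realization of size polynomial in $|L|$.

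## References

1. M. Akian, S. Gaubert and B. Lemmens, Stability and Convergence in Discrete Convex Monotone Dynamical Systems, *Journal of Fixed Point Theory and Applications* **9**: 295–325 (2011); arXiv:1003.5346.
2. F. Barahona, On the Computational Complexity of Ising Spin Glass Models, *Journal of Physics A* **15**: 3241–3253 (1982).
3. A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.
4. G. Birkhoff, Rings of Sets, *Duke Mathematical Journal* **3**: 443–454 (1937).
5. C. Blair, Every Finite Distributive Lattice Is a Set of Stable Matchings, *Journal of Combinatorial Theory, Series A* **37**: 353–356 (1984).
6. J.M. Borwein and M.A.H. Dempster, The Linear Order Complementarity Problem, *Mathematics of Operations Research* **14**: 534–558 (1989).
7. R.W. Cottle and G.B. Dantzig, A Generalization of the Linear Complementarity Problem, *Journal of Combinatorial Theory* **8**: 79–90 (1970).
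8. R.W. Cottle, J.S. Pang and V. Venkateswaran, Sufficient Matrices and the Linear Complementarity Problem, *Linear Algebra and its Applications* **114/115**: 231–249 (1989).
9. A.A. Ebiefung and M.M. Kostreva, The Generalized Linear Complementarity Problem: Least Element Theory and Z-Matrices, *Journal of Global Optimization* **11**: 151–161 (1997).
10. H. Edelsbrunner and R. Seidel, Voronoi Diagrams and Arrangements, *Discrete and Computational Geometry* **1**: 25–44 (1986).
11. C. En and Y. Faenza, All Finite Lattices Are Stable Matching Lattices, arXiv:2504.17916.
12. M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.
13. S. Govindan, R. Laraki and L. Pahl, O'Neill's Theorem for Games, arXiv:2312.03392.
14. M.S. Gowda and R. Sznajder, The Generalized Order Linear Complementarity Problem, *SIAM Journal on Matrix Analysis and Applications* **15**: 779–795 (1994).
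15. M.W. Hirsch, *Differential Topology*, Springer, New York, 1976.
16. J. Miao, Ky Fan's N-Matrices and Linear Complementarity Problems, *Mathematical Programming* **61**: 351–356 (1993).
17. H. Nishimura and E.A. Ok, Solvability of Variational Inequalities on Hilbert Lattices, *Mathematics of Operations Research* **37**: 608–625 (2012).
18. L.S. Shapley, A Note on the Lemke–Howson Algorithm, *Mathematical Programming Study* **1**: 175–189 (1974).
19. A. Tamir, Minimality and Complementarity Properties Associated with Z-Functions and M-Functions, *Mathematical Programming* **7**: 17–31 (1974).
20. A. Tarski, A Lattice-Theoretical Fixpoint Theorem and Its Applications, *Pacific Journal of Mathematics* **5**: 285–309 (1955).
21. L.A. Végh and B. von Stengel, Oriented Euler Complexes and Signed Perfect Matchings, *Mathematical Programming* **150**: 153–178 (2015); arXiv:1210.4694.
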